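# *A short proof of the min-max theorem for $T$-cuts and $T$-pairings*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rizzi proved that, in a finite undirected graph with nonnegative capacities and an even set $T$ of nodes, the minimum capacity of a $T$-cut equals the maximum value of a $T$-pairing. We prove this by a short induction on $|T|$ in a fixed graph. The argument invokes the submodular inequality once and needs neither contractions nor Gomory-Hu trees. It holds unchanged for every real-valued submodular function on the subsets of a finite set, symmetric or not.

**Key words**: $T$-cut, $T$-pairing, min-max theorem, submodular function.

## 1 Introduction

Let $G=(V,E)$ be a finite undirected graph with capacities $c:E\to\mathbb{R}_+$. For $S\subseteq V$, the *cut* $\delta(S)$ consists of the edges joining $S$ to $V\setminus S$, and $d(S)$ denotes their total capacity. We say that $S$ *separates* two nodes if it contains exactly one of them. For distinct nodes $u,v$, put

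$$\lambda_G(u,v)=\min\{d(S): S \text{ separates } u \text{ and } v\}.$$

Let $T\subseteq V$ have even cardinality. A set $S$ is *$T$-odd* or *$T$-even* according to the parity of $|S\cap T|$, and a *$T$-cut* is the cut of a $T$-odd set. A *$T$-pairing* is a partition of $T$ into two-element sets, called *pairs*. This note compares two numbers:

- The minimum capacity of a $T$-cut, $\lambda_{G,T}=\min\{d(S): S \text{ is } T\text{-odd}\}$.
- The maximum value of a $T$-pairing, where the *value* of $\mathcal P$ is $val_G(\mathcal P)=\min_{\{u,v\}\in\mathcal P}\lambda_G(u,v)$.

A minimum over the empty set is taken to be $\infty$.

Padberg and Rao [7] showed how to compute the first number in polynomial time, and used this to separate blossom inequalities. Rizzi [8, Theorem 4.1] introduced the second number and proved that the two are equal. He gave two proofs, one following a recursive contraction algorithm and one based on Gomory-Hu trees.

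Section 2 records two standard counting facts. In Section 3, we derive Rizzi's theorem from these facts alone. Section 4 compares this proof with the earlier ones and credits the ideas it borrows. In Section 5, we note that the proof also covers submodular functions that are not symmetric, and hence directed graphs.

## 2 Intersections and Unions

Let $X,Y\subseteq V$.

**Observation 2.1** *If $X$ and $Y$ are $T$-even, then $X\cap Y$ and $X\cup Y$ have the same $T$-parity.*

*Proof:* We have $|T\cap X\cap Y|+|T\cap(X\cup Y)|=|T\cap X|+|T\cap Y|$. □

The second fact is the submodular inequality for cuts.

**Lemma 2.2** *The function $d$ satisfies*

$$d(X\cap Y)+d(X\cup Y)\le d(X)+d(Y). \tag{1}$$

*Proof:* An edge of $\delta(X\cap Y)$ or of $\delta(X\cup Y)$ lies in at least one of $\delta(X)$ and $\delta(Y)$. An edge of both $\delta(X\cap Y)$ and $\delta(X\cup Y)$ joins $X\cap Y$ to $V\setminus(X\cup Y)$, so it lies in both $\delta(X)$ and $\delta(Y)$. Since $c\ge 0$, the inequality follows. □

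## 3 $T$-pairings: a short proof of the min-max theorem

**Theorem 3.1 (Rizzi [8])** *Let $G$ be a finite undirected graph with nonnegative capacities, and let $T$ be a set of nodes of even cardinality. Then*

$$\max\{val_G(\mathcal P):\mathcal P\text{ is a }T\text{-pairing}\}=\lambda_{G,T}.$$

*Proof:* If $T=\emptyset$, both sides are $\infty$, so assume $T\ne\emptyset$. Let $\mathcal P$ be a $T$-pairing and $S$ a $T$-odd set. Then $S\cap T$ is not a union of pairs, so $S$ separates some $\{u,v\}\in\mathcal P$. Hence $val_G(\mathcal P)\le\lambda_G(u,v)\le d(S)$, and the maximum is at most $\lambda_{G,T}$.

On the other hand, every set $S$ with $d(S)<\lambda_{G,T}$ is $T$-even. Lemma 3.2 below, with $k=\lambda_{G,T}$, gives a $T$-pairing in which no pair is separated by such a set. Its value is at least $\lambda_{G,T}$. □

**Lemma 3.2** *Fix a real number $k$, and call $S\subseteq V$ light if $d(S)<k$. Let $T\subseteq V$ have even cardinality. If every light set is $T$-even, then there is a $T$-pairing in which no pair is separated by a light set.*

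*Proof:* We use induction on $|T|$. If no light set separates two nodes of $T$, then any $T$-pairing will do. Otherwise, take a light set $X$ for which

$$T_1=T\cap X \qquad\text{and}\qquad T_2=T\setminus X$$

are both nonempty. Since $X$ is $T$-even, $|T_1|$ and $|T_2|$ are even.

Let $Y$ be any light set. By (1), one of $X\cap Y$ and $X\cup Y$ is light, and hence $T$-even. By Observation 2.1, both are $T$-even. Thus $|Y\cap T_1|=|T\cap X\cap Y|$ is even, and so is $|Y\cap T_2|=|Y\cap T|-|Y\cap T_1|$.

Every light set is therefore both $T_1$-even and $T_2$-even. Apply the induction hypothesis to $T_1$ and to $T_2$, and take the union of the two pairings. □

## 4 Contractions, Gomory-Hu trees and the earlier proofs

The first proof in [8] starts from a minimum cut $\delta(S)$ separating two nodes $s,t\in T$. If $S$ is $T$-odd, it identifies $s$ with $t$. If $S$ is $T$-even, it forms two graphs, by contracting $S$ and by contracting $V\setminus S$. Four lemmas (3.1, 3.2, 4.2 and 4.3 of [8]) then carry $T$-cuts and the numbers $\lambda_G(u,v)$ between $G$ and the smaller graphs. Two of these lemmas require an uncrossing argument, in which one minimum cut is replaced by another that does not cross $\delta(S)$. This longer route also yields an algorithm for minimum $T$-cuts, a subject we do not pursue here.

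The second proof in [8] takes a Gomory-Hu tree [4], keeps the tree edges whose associated cuts are $T$-odd, and pairs the nodes of $T$ within the components of the resulting forest. This deduction is brief, but it rests on the existence of the tree. The recent proof of that existence by DeVos, Rogers and Wesolek [2] proceeds by repeatedly uncrossing a minimum cut basis.

In Lemma 3.2 the graph and the family of light sets never change, so nothing has to be carried back from a smaller graph. The set $X$ need not be a minimum cut of any kind. It does not matter whether $X$ and $Y$ cross, or which of $X\cap Y$ and $X\cup Y$ is light.

Several ingredients come from earlier work:

- The easy inequality in Theorem 3.1 is proved as in [8].
- Dividing $T$ along a $T$-even cut goes back to Padberg and Rao [7], and is the even case of Rizzi's recursion.
- Combining Observation 2.1 with submodularity underlies the triple families of Grötschel, Lovász and Schrijver [5] and the parity families of Goemans and Ramakrishnan [3].
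- Nägele, Sudakov and Zenklusen [6, proof of Lemma 2.5], building on [3], also study intersections of sets whose value is strictly below the constrained optimum.

The step we have not found elsewhere is the induction itself: the hypothesis that all light sets are $T$-even passes from $T$ to $T\cap X$ and $T\setminus X$, for an arbitrary light set $X$ and in the same graph.

## 5 Submodular functions as a generalization of cuts

A function $f:2^V\to\mathbb{R}$ is *submodular* if it satisfies (1) for all $X,Y\subseteq V$. It is *symmetric* if $f(S)=f(V\setminus S)$ for all $S$. Rizzi [9] extended his algorithm to symmetric submodular functions. For the min-max theorem, symmetry is unnecessary. Let $\lambda_f(u,v)$ be the minimum of $f$ over the sets containing exactly one of $u$ and $v$.

**Theorem 5.1** *Let $V$ be a finite set, let $f:2^V\to\mathbb{R}$ be submodular, and let $T\subseteq V$ have even cardinality. Then, with $\mathcal P$ ranging over the $T$-pairings,*

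$$\min\{f(S): S\text{ is }T\text{-odd}\}=\max_{\mathcal P}\ \min_{\{u,v\}\in\mathcal P}\lambda_f(u,v).$$

*Proof:* Replace $d$ by $f$ in Section 3. Inequality (1) is the only property of $d$ used there. □

Now let $D$ be a finite directed graph with nonnegative arc capacities. Write $d^+(S)$ for the total capacity of the arcs leaving $S$, and $\lambda_D(u,v)$ for the minimum of $d^+(S)$ subject to $u\in S$ and $v\notin S$.

**Corollary 5.2** *For every set $T$ of nodes of $D$ of even cardinality,*

$$\min\{d^+(S): S\text{ is }T\text{-odd}\}=\max_{\mathcal P}\ \min_{\{u,v\}\in\mathcal P}\ \min\{\lambda_D(u,v),\lambda_D(v,u)\}.$$

*Proof:* An arc leaving $X\cap Y$ or $X\cup Y$ leaves at least one of $X$ and $Y$. An arc leaving both $X\cap Y$ and $X\cup Y$ leaves both $X$ and $Y$. Thus $d^+$ is submodular, and Theorem 5.1 applies. □

**Remark 5.3** *The proof by Gomory-Hu trees does not carry over directly to Corollary 5.2, since Benczúr [1] showed that a directed graph need not have a cut-tree.*
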